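\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mat}{mat}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\wB}{\widetilde{B}}
\newcommand{\wU}{\widetilde{U}}

\title{Sharp worst-case QTT rank bounds for the inverses of\\ one-level and multilevel band circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the quantized tensor-train (QTT) ranks of the inverse of a $D$-level circulant on a grid of $N^D$ points, $N=2^L$, with the binary digits of the coordinates interleaved. Suppose that the matrix has bandwidth $d$ and condition number at most $\kappa$, where $\kappa\ge2$. We prove that the worst-case maximal rank needed for a relative Frobenius error $\varepsilon\le\varepsilon_0(D)$ equals
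\[
\min\bigl\{\ell^{D/2},\ (d\,\ell^{D-1})^{D/(2D-1)}\bigr\},\qquad \ell=\min\{N,\ d\kappa\ln(1/\varepsilon)\},
\]
up to factors depending only on $D$. We also find the worst-case order of each individual rank. For $D=1$ the result reads $\min\{d,\sqrt{d\kappa\ln(1/\varepsilon)},\sqrt N\}$, to be compared with the bound $d+1$ of Vysotsky and Rakhuba for the exact ranks. We extend the latter bound to all invertible band circulants, and to all $D$. For $D=1$ and nonzero outer diagonals, we give explicit cores that require no roots of the symbol, and a formula for the $k$-th rank that is valid whenever $2^{L-k}>d$.
\end{abstract}

\section{Introduction}

The quantized tensor-train (QTT) format~\cite{osel10,khor11} applies the tensor-train decomposition~\cite{osel11} to the binary digits of the indices of a vector or a matrix. Its cost is logarithmic in the size of the array and quadratic in the ranks. Whether an inverse matrix can be stored in this format is therefore a question about its ranks.

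We consider this question for constant-coefficient stencils on periodic grids. Let $D\ge1$ and $N=2^L$ with $L\ge2$. Let $m\ge1$ and $n\ge0$ satisfy $2\le m+n\le N$. A \emph{$D$-level band circulant} is a complex matrix
\begin{equation}\label{eq:A}
A_{i,j}=a_{i-j},\quad i,j\in\ZZ_N^D,\qquad a_s=0\ \text{ for } s\notin S\equiv\{-n,\dots,m-1\}^D .
\end{equation}
Its \emph{bandwidth} is $d\equiv m+n-1$, and its \emph{symbol} is $f(z)=\sum_{s\in S}a_sz^s$, where $z=(z_1,\dots,z_D)$. The eigenvalues of $A$ are the values of $f$ on the grid $\{z: z_1^N=\dots=z_D^N=1\}$. We write $\mathcal A_\kappa$ for the set of invertible matrices~\eqref{eq:A} with $\|A\|_2\|A^{-1}\|_2\le\kappa$.

To define the format, write $i=\sum_{k=1}^L2^{L-k}i_k$ with $i_k\in\{0,1\}^D$, and likewise for $j$. A QTT representation of a matrix $B$ is a factorization
\[
B_{i,j}=G_1(i_1,j_1)\,G_2(i_2,j_2)\cdots G_L(i_L,j_L),\qquad G_k(i_k,j_k)\in\CC^{r_{k-1}\times r_k},\quad r_0=r_L=1 .
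\]
For $D\ge2$ this is the interleaved, or transposed, ordering of the digits~\cite{ks18}. It is the only ordering considered here. Throughout the paper,
\[
1\le k\le L-1,\qquad K\equiv2^k,\qquad M\equiv2^{L-k},\qquad [M]\equiv\{0,\dots,M-1\}.
\]
The smallest possible $r_k$ is the $k$-th \emph{QTT rank} $r_k(B)$. These minima are attained simultaneously and equal the ranks of the unfolding matrices~\cite{osel11}. Equivalently, $r_k(B)$ is the dimension of the span of the blocks
\begin{equation}\label{eq:blocks}
B^{x,x'}\equiv\bigl(B_{Mx+y,\,Mx'+y'}\bigr)_{y,y'\in[M]^D},\qquad x,x'\in[K]^D .
\end{equation}
We call $\wB$ an \emph{$\varepsilon$-approximation} of $B$ if $\|\wB-B\|_F\le\varepsilon\|B\|_F$. It need not be a circulant. The signs $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $D$.

Vysotsky and Rakhuba~\cite{vr} proved that $r_k(A^{-1})\le m+n$ if $D=1$ and $f$ has no roots on the unit circle. When the roots are also simple, they gave explicit cores. Their theorem leaves open whether linear growth in the bandwidth is necessary, exactly or up to an error $\varepsilon$, and what takes its place for $D\ge2$. Our main result answers these questions in terms of
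\begin{equation}\label{eq:rho}
\varrho_k\equiv\min\Bigl\{\Bigl(1+\frac{\ell}{M}\Bigr)^D,\ M^D,\ dM^{D-1}\Bigr\},\qquad \ell\equiv\min\Bigl\{N,\ d\kappa\ln\frac1\varepsilon\Bigr\}.
\end{equation}
For $\kappa\ge2$ and $\varepsilon\le1/2$, the inverse of every $A\in\mathcal A_\kappa$ has an $\varepsilon$-approximation with ranks at most $8^D\varrho_k$ (Section~\ref{sec:upper}). If $\varepsilon\le\varepsilon_0(D)$, then for each $k$ some $A\in\mathcal A_\kappa$ requires a $k$-th rank $\gtrsim\varrho_k$ (Section~\ref{sec:lower}). So the worst-case order is determined jointly in $k$, $N$, $d$, $\kappa$ and $\varepsilon$. The lower bound is the main part of the work. It uses a damped dispersive difference scheme, whose Green's function consists, far from the source, of many nearly orthogonal pieces.

We also obtain results on exact ranks. The bound $m+n$ holds for every invertible one-level band circulant, and it is the case $D=1$ of a bound of order $dM^{D-1}$ (Section~\ref{sec:upper}). For almost every fixed stencil, the maximal rank of the inverse has order $N^{2/3}$ if $D=2$ and $N^{6/5}$ if $D=3$ (Section~\ref{sec:lower}). Translation invariance alone gives only $O(N)$ and $O(N^{3/2})$. For $D=1$ and $a_{m-1}a_{-n}\ne0$, we express the inverse through a companion matrix (Section~\ref{sec:inv}). This gives the exact value of $r_k(A^{-1})$ for $M>\max\{m-1,n\}$ (Section~\ref{sec:upper}) and explicit cores for arbitrary roots (Section~\ref{sec:repr}). Section~\ref{sec:ex} applies the results to stiffness matrices.

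\emph{Related work.} The closest work is~\cite{vr}. We take from it the idea of treating the diagonal block separately and placing all other blocks in one small space. Our cores are a matrix-valued version of those in~\cite[Proposition~4.1]{vr}. Explicit QTT representations of the one-dimensional Laplacian and its inverse appear in~\cite{kk12}. Those of multilevel Toeplitz and circulant matrices with a generator given in the QTT format appear in~\cite{kkt13}. For the inverse of a one-level band Toeplitz matrix, the bound $1+d^2$ is proved in~\cite{otz11}. More recently, Rohshap et al.~\cite{roh25} matched the ranks of the first column of the inverse, for symmetric one-dimensional stencils, with the number of couplings generated by cyclic reduction. They studied higher dimensions numerically.

Upper bounds on approximate ranks are available for non-oscillatory translation-invariant kernels~\cite{crz17}, where the far blocks also share one basis. They are also available, under a spectral condition and without quantization, for inverses of Kronecker sums~\cite{xtz25}. A square-root law obtained by balancing two bounds on the unfoldings occurs in~\cite{lin23} for bandlimited functions. We are not aware of earlier matching upper and lower bounds for the class $\mathcal A_\kappa$.

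\section{Entries of the inverse}\label{sec:inv}

This section contains two facts about the first column $b$ of $A^{-1}$, neither of which involves tensors. Recall that $(A^{-1})_{i,j}=b_{i-j}$, with indices taken modulo $N$.

First let $D=1$ and $a_{m-1}a_{-n}\ne0$. Then $g(z)\equiv z^nf(z)$ has degree $d$, and $g(0)\neq0$. Let $C$ be the companion matrix of $g$, that is, the matrix of multiplication by $z$ in $\CC[z]/(g)$ in the basis $1,z,\dots,z^{d-1}$. It is invertible, $g(C)=0$, and $C^je_1=e_{j+1}$ for $0\le j<d$. If $A$ is invertible, no root of $g$ is an $N$-th root of unity. We may then put
\begin{equation}\label{eq:Zuv}
Z\equiv C^{-1},\qquad u\equiv e_d/a_{m-1},\qquad v\equiv C^{N+n-1}(I-C^N)^{-1}e_1 .
\end{equation}
Inverting a circulant by means of a recurrence is classical~\cite{searle}. The following form of the answer replaces the residue formula of~\cite[Theorem~2.1]{vr}.

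\begin{theorem}\label{thm:inv}
Let $D=1$, $a_{m-1}a_{-n}\ne0$, and let $A$ be invertible. Then $b_j=u^\top Z^jv$ for $2-m\le j\le N+n-1$.
\end{theorem}
\begin{proof}
Put $c_j=u^\top Z^jv$ for $j\in\ZZ$. Since $f(C)=0$, we have $\sum_sa_sc_{i-s}=0$ for all $i$. Moreover,
\[
c_{j+N}-c_j=u^\top C^{n-1-j}e_1=\begin{cases}0,&2-m\le j\le n-1,\\ 1/a_{m-1},&j=1-m.\end{cases}
\]
By the first case, there is an $N$-periodic sequence $b'$ that agrees with $c$ on $2-m\le j\le N+n-1$. For $1\le i\le N-1$, all indices in $\sum_sa_sb'_{i-s}$ lie in this range, so the sum vanishes. For $i=0$, the only index outside the range is $1-m$, and $b'_{1-m}=c_{N+1-m}=c_{1-m}+1/a_{m-1}$. In this case the sum equals $1$. Hence $b'=b$.
\end{proof}

The second fact holds for every $D$. It follows from the polynomial approximation argument of Demko, Moss and Smith~\cite{dms84}. Let $|j|$ denote the cyclic $\ell^\infty$-distance from $j$ to $0$.

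\begin{lemma}\label{lm:decay}
Let $A\in\mathcal A_\kappa$, $\kappa\ge2$, $0<\varepsilon\le1/2$, and $R=4d\kappa\ln(1/\varepsilon)$. Then $\sum_{|j|>R}|b_j|^2\le\varepsilon^2\|b\|^2$.
\end{lemma}
\begin{proof}
Let $t=\lceil\kappa\ln(1/\varepsilon)\rceil\le2\kappa\ln(1/\varepsilon)$. Take the Chebyshev polynomial $q$ of degree $t$ for the interval $[\|A\|_2^2/\kappa^2,\|A\|_2^2]$, normalized by $q(0)=1$. Then
\[
\|q(A^*A)\|_2\le2\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^t\le2e^{-2t/\kappa}\le\varepsilon .
\]
Write $1-q(\lambda)=\lambda q_1(\lambda)$. As $Ab$ is supported at $0$, the vector $b-q(A^*A)b=q_1(A^*A)A^*Ab$ is supported in $|j|\le(2t-1)d\le R$. Outside this set $b$ coincides with $q(A^*A)b$.
\end{proof}

\section{Upper QTT rank bounds}\label{sec:upper}

We begin with the exact ranks. Singular matrices cause no extra difficulty, so we state the bound for the pseudoinverse $A^+$.

\begin{theorem}\label{thm:exact}
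Let $A$ have the form~\eqref{eq:A} and let $\nu=\dim\ker A$. Then
\[
r_k(A^+)\le\min\bigl\{K^D,\ (2M-1)^D,\ 1+\nu+(2M-1)^D-\max\{2M-1-d,0\}^D\bigr\}.
\]
\end{theorem}
\begin{proof}
We may assume that $A\ne0$. The matrix $A^+$ is a circulant; let $b$ be its first column. Put $Y=\{1-M,\dots,M-1\}^D$ and define $w_x\in\CC^Y$ by
\[
w_x(y)=b_{Mx+y},\qquad x\in\ZZ_K^D .
\]
The block~\eqref{eq:blocks} of $A^+$ has the entries $w_{x-x'}(y-y')$, and $y-y'$ takes every value in $Y$. So $r_k(A^+)$ is the dimension of $V=\operatorname{span}\{w_x\}$. This gives the first two bounds.

Let $Y'=\{m-M,\dots,M-1-n\}^D\subset Y$. This set has $\max\{2M-1-d,0\}^D$ points, and $Y'-S\subset Y$. Define
\[
\mathcal L:\CC^Y\to\CC^{Y'},\qquad(\mathcal Lw)(y)=\sum_{s\in S}a_sw(y-s).
\]
The transpose of $\mathcal L$ multiplies a Laurent polynomial by $f(z^{-1})\ne0$, so it is injective. Hence $\dim\ker\mathcal L=|Y|-|Y'|$.

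Next, $(\mathcal Lw_x)(y)=(Ab)_{Mx+y}$ and $Ab=e_0-\Pi e_0$. Here $e_0$ is the unit vector at $0$, and $\Pi$ is the orthogonal projector onto $\ker A$. The term $e_0$ contributes only when $x=0$. The term $\Pi e_0$ is a combination of the $\nu$ characters of $\ZZ_N^D$ that span $\ker A$, and a shift multiplies each character by a constant. Therefore $\dim\mathcal LV\le1+\nu$, and $\dim V\le1+\nu+|Y|-|Y'|$.
\end{proof}

\begin{corollary}\label{cor:exact}
For every invertible $A$ of the form~\eqref{eq:A},
\[
r_k(A^{-1})\le\min\{K^D,\ (2M)^D,\ 1+Dd(2M)^{D-1}\}\lesssim(dN^{D-1})^{D/(2D-1)} .
\]
In particular, $r_k(A^{-1})\le m+n$ if $D=1$.
\end{corollary}
\begin{proof}
The first inequality follows from the mean value theorem. For the second, bound the minimum by the geometric mean of its first and third terms with the weights $\frac{D-1}{2D-1}$ and $\frac{D}{2D-1}$.
\end{proof}

For $D=1$ the dimension of $V$ can be computed. Group the distinct roots $\zeta$ of $g$ according to the value of $\zeta^M$. Let $d_M$ be the sum, over the groups, of the largest multiplicity in the group.

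\begin{theorem}\label{thm:formula}
Under the assumptions of Theorem~\ref{thm:inv}, if $M>\max\{m-1,n\}$, then
\[
r_k(A^{-1})=\min\{K,\ 1+d_M\}.
\]
For such $k$, the value $m+n$ is attained if and only if $K\ge m+n$ and distinct roots of $g$ have distinct $M$-th powers.
\end{theorem}
\begin{proof}
We keep the notation of the proof of Theorem~\ref{thm:exact}. For $1\le x\le K-1$ and $y\in Y$ we have $1\le Mx+y\le N-1$. Thus $w_x(y)=u^\top Z^yZ^{Mx}v$.

The rows $u^\top C^j$, $0\le j<d$, form an antitriangular matrix with a nonzero antidiagonal. Since $|Y|\ge d$, the map $\xi\mapsto(u^\top Z^y\xi)_{y\in Y}$ is injective. The vector $v$ is cyclic for $C$, being the image of $e_1$ under an invertible matrix that commutes with $C$. So a polynomial in $Z^M$ annihilates $v$ only if it is the zero matrix. It follows that $w_1,\dots,w_{K-1}$ span a space whose dimension is the smaller of $K-1$ and the degree of the minimal polynomial of $Z^M$.

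The matrix $C$ has one Jordan block for each distinct root. A nonzero integer power of an invertible complex Jordan block is similar to a single block of the same size. Hence that degree is $d_M$.

Finally, $0\in Y'$, and the functional $w\mapsto(\mathcal Lw)(0)$ equals $1$ on $w_0$ and $0$ on the other $w_x$. So $w_0$ adds exactly one dimension.
\end{proof}

We turn to approximations. Discarding individual small entries may increase the ranks at fine scales, so we discard whole blocks instead.

\begin{theorem}\label{thm:upper}
Let $\kappa\ge2$, $0<\varepsilon\le1/2$ and $A\in\mathcal A_\kappa$. Then $A^{-1}$ has an $\varepsilon$-approximation $\wB$ with $r_k(\wB)\le8^D\varrho_k$ for all $k$ simultaneously.
\end{theorem}
\begin{proof}
The first term in~\eqref{eq:rho} decreases with $M$, and the other two do not. Let $M_*$ be the smallest value of $M$ at which the first term attains the minimum. If there is none, take $\wB=A^{-1}$ and apply Corollary~\ref{cor:exact}.

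Otherwise, partition $A^{-1}$ as in~\eqref{eq:blocks} with $M=M_*$, and let $R$ be as in Lemma~\ref{lm:decay}. Replace by zero every block in which all positions $(i,j)$ satisfy $|i-j|>R$. By that lemma, the resulting matrix $\wB$ is an $\varepsilon$-approximation.

If $M<M_*$, each block of $\wB$ is either zero or a block of $A^{-1}$. Then Corollary~\ref{cor:exact} gives $r_k(\wB)\le8^D\min\{M^D,dM^{D-1}\}=8^D\varrho_k$.

If $M\ge M_*$, the block $\wB^{x,x'}$ depends only on $x-x'\in\ZZ_K^D$. Nonzero entries of $\wB$ have $|i-j|\le R+2M_*$, so the block vanishes unless $|x-x'|\le R/M+3$. Hence
\[
r_k(\wB)\le\min\{K,\ 2R/M+7\}^D\le8^D(1+\ell/M)^D=8^D\varrho_k.\qedhere
\]
\end{proof}

\section{Explicit QTT representation}\label{sec:repr}

In this section $D=1$. The cores below are built from~\eqref{eq:Zuv} by rational operations. The roots of $g$ may be multiple and may lie on the unit circle.

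\begin{proposition}\label{prop:cores}
Under the assumptions of Theorem~\ref{thm:inv}, define for $k=1,\dots,L$ and $M=2^{L-k}$
\[
G_k(0,0)=G_k(1,1)=\begin{bmatrix}1&0\\0&Z^M\end{bmatrix},\quad
G_k(1,0)=\begin{bmatrix}0&u^\top\\0&Z^{2M}\end{bmatrix},\quad
G_k(0,1)=\begin{bmatrix}0&u^\top Z^{N-2M}\\0&I\end{bmatrix}.
\]
These matrices have order $m+n$, and
\[
(A^{-1})_{i,j}=e_1^\top G_1(i_1,j_1)\cdots G_L(i_L,j_L)\begin{bmatrix}b_0\\ Zv\end{bmatrix},
\]
where $b_0=u^\top v$ if $m\ge2$ and $b_0=u^\top Z^Nv$ if $m=1$.
\end{proposition}
\begin{proof}
For $|y|<M$, let $\xi_M(y)$ be the column with first component $b_y$ and remaining components $Z^{M+y}v$. By Theorem~\ref{thm:inv}, for $M\le N/2$,
\[
b_{M+y}=u^\top Z^{M+y}v,\qquad b_{-M+y}=b_{N-M+y}=u^\top Z^{N-2M}Z^{M+y}v .
\]
Hence $\xi_{2M}\bigl(M(i_k-j_k)+y\bigr)=G_k(i_k,j_k)\,\xi_M(y)$ in all four cases. Start from $\xi_1(0)$ and apply this identity for $k=L,\dots,1$. The result is $\xi_N(i-j)$, whose first component is $b_{i-j}$. The value of $b_0=b_N$ is given by Theorem~\ref{thm:inv}.
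\end{proof}

\begin{remark}
Repeated squaring and the identity $Z^{N-2M}=Z^{N/2}Z^{N/4}\cdots Z^{2M}$ produce all cores in $O(Ld^3)$ arithmetic operations. This is a statement about exact arithmetic. The powers of $Z$ may be large, and we make no claim about rounding errors.
\end{remark}

\section{Lower QTT rank bounds}\label{sec:lower}

Here we show that the order in Theorem~\ref{thm:upper} is optimal. Let $R_k$ be the least integer such that the inverse of every $A\in\mathcal A_\kappa$ has an $\varepsilon$-approximation $\wB$ with $r_k(\wB)\le R_k$. The other ranks of $\wB$ are unrestricted.

\begin{theorem}\label{thm:lower}
For every $D\ge1$ there is $\varepsilon_0(D)>0$ such that $R_k\asymp\varrho_k$ for all $N,m,n$ as in~\eqref{eq:A}, all $k$, all $\kappa\ge2$ and all $0<\varepsilon\le\varepsilon_0(D)$.
\end{theorem}

After some preparation we treat two cases, according to whether $M$ is large compared with the bandwidth. They are combined in Section~\ref{sec:end}.

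\subsection{Reduction to one column}

For a vector $c$ indexed by $\ZZ_N^D$, let $\mat(c)$ be the matrix $(c_{Mx+y})$ with rows $x\in[K]^D$ and columns $y\in[M]^D$.

\begin{lemma}\label{lm:column}
Let $A\in\mathcal A_\kappa$ and let $b$ be the first column of $A^{-1}$. There is a vector $\tilde b$ such that $\|\tilde b-b\|\le\varepsilon\|b\|$ and $\rank\mat(c)\le2^DR_k$ for every cyclic shift $c$ of $\tilde b$.
\end{lemma}
\begin{proof}
Take $\wB$ as in the definition of $R_k$. One of its columns, $c'$, is within $\varepsilon\|b\|$ of the corresponding column of $A^{-1}$. Let $\tilde b$ be the shift of $c'$ that aligns it with $b$. The rows of $\mat(c')$ are obtained by taking one fixed column from blocks of $\wB$, so $\rank\mat(c')\le R_k$.

Consider a shift of $c'$ by $Mx_0+y_0$. The addition $y+y_0$ produces a carry in $\{0,1\}^D$ that depends only on $y$. So each column of the shifted matrix is a column of $\mat(c')$, permuted in one of $2^D$ ways.
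\end{proof}

We estimate ranks from below by a standard fourth-moment inequality.

\begin{lemma}\label{lm:test}
For matrices $U$ and $W$ of equal size, $|\langle U,W\rangle|^4\le\rank U\cdot\|U\|_F^4\,\|WW^*\|_F^2$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projector onto the range of $U$. Then $|\langle U,W\rangle|\le\|U\|_F\|\Pi W\|_F$, and $\|\Pi W\|_F^2=\langle\Pi,WW^*\rangle\le(\rank U)^{1/2}\|WW^*\|_F$.
\end{proof}

\subsection{A dispersive circulant}

We identify a vector $c$ with the function $\sum_ic_iz^i$ on the grid of $N$-th roots of unity. Then $\|c\|$ is the root mean square of this function, and the first column of $A^{-1}$ is $1/f$. For odd $p$, the map $z\mapsto z^p\equiv(z_1^p,\dots,z_D^p)$ permutes the grid, so it preserves this norm.

Put $\alpha=1/(20D)$. For a scalar variable $\zeta$ and integers $t\ge0$, define
\[
\omega(\zeta)=\frac{\zeta-\alpha}{1-\alpha\zeta},\qquad\frac{\omega(\zeta)^t}{1-\alpha\zeta}=\sum_{j\ge0}\gamma_t(j)\zeta^j .
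\]
The $\gamma_t(j)$ are real. Since $|\omega|=1$ on the unit circle, $\sum_j\gamma_t(j)^2=(1-\alpha^2)^{-1}$.

\begin{lemma}\label{lm:wave}
There are $\delta\in(0,1/4]$, an integer $H_0$ and a smooth real function $\varphi$ on $\mathcal I=[1-\delta,1+\delta]$, all depending only on $D$, with the following properties. On $\mathcal I$ we have $-\pi<\varphi'<0$ and $\varphi''\ne0$. For every $t\ge1$ and every set $J\subset t\mathcal I$ of at least $H_0$ consecutive integers,
\[
\max_{j\in J}|\gamma_t(j)|\lesssim t^{-1/2},\qquad\Bigl|\sum_{j\in J}\gamma_t(j)e^{-\ii t\varphi(j/t)}\Bigr|\gtrsim|J|\,t^{-1/2}.
\]
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

Let $C_0\ge H_0$ be a sufficiently large integer depending only on $D$. Until Section~\ref{sec:end}, the implied constants do not depend on $C_0$. Suppose that an odd integer $p\ge1$ and an integer $T$ satisfy
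\begin{equation}\label{eq:param}
T\ge C_0,\qquad\Lambda\equiv\frac{pT}{M}\ge C_0,\qquad50DpT\le N,\qquad40T\le\kappa\ln\frac1\varepsilon,\qquad\varepsilon\le\frac1{C_0}.
\end{equation}
Put $\eta=\max\{\varepsilon,e^{-20T}\}\le1/C_0$ and $\rho=\eta^{1/(10T)}$. Since $\kappa\ge2$, we have $4/\kappa\le\ln(1/\rho)\le2$. Define
\[
F(z)=\prod_{l<D}(1-\alpha z_l)-\rho z_D\prod_{l<D}(z_l-\alpha),
\]
where empty products equal $1$. On the unit torus,
\begin{equation}\label{eq:series}
\frac1{F(z)}=\sum_{t\ge0}\ \sum_{j_1,\dots,j_{D-1}\ge0}\rho^tz_D^t\prod_{l<D}\gamma_t(j_l)z_l^{j_l}.
\end{equation}
The last coordinate plays the role of time. Let $\beta(z)$ be the part of~\eqref{eq:series} with $t<10T$ and all $j_l<50DT$. By~\eqref{eq:param}, all exponents in $\beta(z^p)$ are at most $N-p$.

\begin{lemma}\label{lm:model}
On the unit torus, $\max|F|\le\frac34\kappa\min|F|$. Moreover, $\|1/F\|\lesssim\sqrt T$ and $\|1/F-\beta\|\lesssim\eta\sqrt T$.
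\end{lemma}
\begin{proof}
Write $F=(1-\rho z_D\Omega)\prod_{l<D}(1-\alpha z_l)$, where $\Omega=\prod_{l<D}\omega(z_l)$ has modulus one. Since $\lambda\coth\lambda\le1.32$ for $0<\lambda\le1$,
\[
\frac{\max|F|}{\min|F|}\le\Bigl(\frac{1+\alpha}{1-\alpha}\Bigr)^{D-1}\frac{1+\rho}{1-\rho}\le1.11\coth\frac2\kappa\le\frac34\kappa .
\]
On the grid, $(1-\rho z_D\Omega)^{-1}=(1-\rho^N\Omega^N)^{-1}\sum_{t<N}(\rho z_D\Omega)^t$. The mean square of this function over $z_D$ is at most $(1-\rho^N)^{-2}(1-\rho^2)^{-1}$. This is $\lesssim T$, because $\rho^N\le\eta$ and $\ln(1/\rho)\ge1/(10T)$.

The terms of~\eqref{eq:series} with $t\ge10T$ sum to $(\rho z_D\Omega)^{10T}/F$, which has norm $\eta\|1/F\|$. Cauchy's estimate on $|\zeta|=2$ gives $|\gamma_t(j)|\le2\cdot3^t2^{-j}$. So the moduli of the other omitted coefficients have sum $\lesssim3^{10DT}2^{-50DT}\le e^{-20T}\le\eta$.
\end{proof}

We use only rows far from the origin. Let $X$ be the set of integers in $[\Lambda,(1+\delta/4)\Lambda]$. For large $C_0$ we have $X\subset[K]$, $|X|\asymp\Lambda$, and
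\begin{equation}\label{eq:range}
T\le\frac{Mx+y}{p}\le\Bigl(1+\frac\delta2\Bigr)T\qquad\text{for }x\in X,\ y\in[M].
\end{equation}
The ratio of any two numbers in this interval lies in $\mathcal I$. For every $t$ in it, $\rho^{-t}\le\rho^{-2T}=\eta^{-1/5}$.

\subsection{Blocks wider than the stencil}

\begin{proposition}\label{prop:wide}
If~\eqref{eq:param} holds, $p\le m-1$ and $M\ge C_0p$, then $R_k\gtrsim\min\{\Lambda^D,M^D,pM^{D-1}\}$.
\end{proposition}

The proof needs an estimate of exponential sums. Put $H=\lfloor M/p\rfloor\ge H_0$, so that $T\asymp\Lambda H$. For $x\in X$ let $j_x=\lceil Mx/p\rceil$ and $J_x=j_x+[H]$. Then $pJ_x\subset Mx+[M]$. For a fixed $q\in[H]$ put $t_\tau=j_\tau+q$, $\tau\in X$. Define vectors $W_{x,\tau}\in\CC^H$ by
\[
W_{x,\tau}(s)=\exp\Bigl(\ii t_\tau\,\varphi\Bigl(\frac{j_x+s}{t_\tau}\Bigr)\Bigr),\qquad s\in[H],\quad x,\tau\in X .
\]

\begin{lemma}\label{lm:sums}
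For every $q\in[H]$ and all $\tau,\tau'\in X$ that are congruent modulo $p$,
\[
\Gamma(\tau,\tau')\equiv\sum_{\substack{x,x'\in X\\ p\,\mid\,x-x'}}|\langle W_{x,\tau},W_{x',\tau'}\rangle|^2\lesssim
\begin{cases}H^2\Lambda^2/M,&\tau\ne\tau',\\ H^2\Lambda^2/M+H^2\Lambda,&\tau=\tau'.\end{cases}
\]
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wide}]
The circulant with the symbol $F(z^p)$ belongs to $\mathcal A_\kappa$. Lemmas~\ref{lm:column} and~\ref{lm:model} give a vector $\tilde b$ with
\[
\rank\mat(\tilde b)\le2^DR_k,\qquad\|\tilde b-\beta(z^p)\|\lesssim\eta\sqrt T .
\]
The $H$ sets of columns $\{y:qp\le y_D<(q+1)p\}$, $q\in[H]$, are disjoint. Choose $q$ so that the error on its set has norm $\lesssim\eta\sqrt{T/H}\asymp\eta\sqrt\Lambda$. Keep these columns and the rows $(x,\tau)\in X^{D-1}\times X$, and divide the row $(x,\tau)$ by $\rho^{t_\tau}$. This turns $\mat(\beta(z^p))$ and $\mat(\tilde b)$ into matrices $U$ and $\wU$ with
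\begin{equation}\label{eq:UU}
\rank\wU\le2^DR_k,\qquad\|\wU-U\|_F\lesssim\eta^{4/5}\sqrt\Lambda .
\end{equation}

In the retained columns, the only multiple of $p$ of the form $M\tau+y_D$ is $pt_\tau$. So the row $(x,\tau)$ of $U$ vanishes except in the columns $y$ for which
\begin{equation}\label{eq:support}
M\tau+y_D=pt_\tau,\qquad Mx_l+y_l=pj_l\quad(l<D)
\end{equation}
with integers $j_l$. There its entry is $\prod_{l<D}\gamma_{t_\tau}(j_l)$. For each $\tau$ these entries have sum of squares $\lesssim1$, so $\|U\|_F^2\lesssim\Lambda$.

Define a matrix $W$ of the same size as follows. In the row $(x,\tau)$, place the entries of $\bigotimes_{l<D}W_{x_l,\tau}$ at the positions~\eqref{eq:support} with all $j_l\in J_{x_l}$, and zeros elsewhere. Then multiply each row by a number of modulus one that makes its inner product with the same row of $U$ nonnegative. We have $\|W\|_F^2\asymp\Lambda^DH^{D-1}$. Lemma~\ref{lm:wave} gives
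\[
\langle U,W\rangle\gtrsim\Lambda^D\bigl(H/\sqrt T\bigr)^{D-1}\asymp\sqrt\Lambda\,\|W\|_F .
\]
For large $C_0$, this and~\eqref{eq:UU} imply $|\langle\wU,W\rangle|\gtrsim\sqrt\Lambda\|W\|_F$ and $\|\wU\|_F\lesssim\sqrt\Lambda$. By Lemma~\ref{lm:test},
\[
R_k\gtrsim\|W\|_F^4\big/\|WW^*\|_F^2 .
\]

The row $(x,\tau)$ of $W$ is supported on columns congruent to $-M(x,\tau)$ modulo $p$. Since $p$ is odd, $M$ is invertible modulo $p$. So rows with incongruent indices are orthogonal. Rows with congruent indices have the same support, and their inner product has modulus $\prod_{l<D}|\langle W_{x_l,\tau},W_{x'_l,\tau'}\rangle|$. There are $\lesssim\Lambda+\Lambda^2/p$ congruent pairs $(\tau,\tau')$. Summing over them and using Lemma~\ref{lm:sums}, we get
\[
\|WW^*\|_F^2=\sum_{p\,\mid\,\tau-\tau'}\Gamma(\tau,\tau')^{D-1}\lesssim H^{2D-2}\Bigl(\Lambda^D+\Bigl(\Lambda+\frac{\Lambda^2}p\Bigr)\Bigl(\frac{\Lambda^2}M\Bigr)^{D-1}\Bigr).
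\]
Therefore $R_k\gtrsim\min\{\Lambda^D,\Lambda M^{D-1},pM^{D-1}\}$. The claim follows because $\Lambda M^{D-1}\ge\min\{\Lambda,M\}^D$.
\end{proof}

\subsection{Blocks narrower than the stencil}

For small $M$, the vector $\beta(z^p)$ can be too sparse to force a large rank. We fill its gaps with random signs. The resulting vector is close to a combination of the first columns of two inverses.

\begin{proposition}\label{prop:narrow}
If~\eqref{eq:param} holds and $5p\le m-1$, then $R_k\gtrsim\min\{\Lambda,M,p\}^D$.
\end{proposition}
\begin{proof}
\emph{Step 1: a test matrix.} Let $\sigma_s$, $s\in[p]^D$, be independent uniform signs, and let $P(z)=p^{-D/2}\sum_s\sigma_sz^s$. Take the rows $x\in X^D$ of $\mat(P(z)\beta(z^p))$, and multiply the entry with index $i=Mx+y$ by $\rho^{-i_D/p}$. This is a scaling of the rows and columns. The resulting real matrix $U$ has the entries
\[
U_{x,y}=\sigma_{i\bmod p}\;p^{-D/2}\rho^{\,t-i_D/p}\prod_{l<D}\gamma_t(\lfloor i_l/p\rfloor),\qquad t=\lfloor i_D/p\rfloor,
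\]
where $1\le\rho^{\,t-i_D/p}\le e^2$. By Lemma~\ref{lm:wave} and~\eqref{eq:range},
\begin{equation}\label{eq:entry}
U_{x,y}^2\lesssim p^{-D}T^{1-D}=T(\Lambda M)^{-D}.
\end{equation}
The integers $j$ with $pj+[p]\subset MX+[M]$ form an interval $J$ with $|J|\gtrsim T$. For $t\in J$, Lemma~\ref{lm:wave} and the Cauchy--Schwarz inequality give $\sum_{j\in J}\gamma_t(j)^2\gtrsim1$. Together with~\eqref{eq:entry}, this shows that $\|U\|_F^2\asymp T$ for every choice of signs.

Next, $\|UU^*\|_F^2=\sum U_{x,y}U_{x,y'}U_{x'\!,y}U_{x'\!,y'}$. A term has nonzero expectation only if its four indices are congruent in pairs modulo $p$. As $2M$ is invertible modulo $p$, each of the three pairings forces $x\equiv x'$ or $y\equiv y'\pmod p$. The number of such quadruples is $\lesssim(\Lambda M)^{2D}\min\{\Lambda,M,p\}^{-D}$. Also $\mathbb E\|P\|_{L^4}^4\le3$, where the torus carries the normalized Lebesgue measure. By~\eqref{eq:entry} and Markov's inequality, we can fix the signs so that
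\begin{equation}\label{eq:signs}
\|P\|_{L^4}^4\le9,\qquad\|UU^*\|_F^2\lesssim T^2\min\{\Lambda,M,p\}^{-D}.
\end{equation}

\emph{Step 2: truncation and smoothing.} Replace $P$ by zero wherever $|P|>\eta^{-1/4}$ on the torus. By~\eqref{eq:signs}, this changes $P$ by at most $3\eta^{1/4}$ in $L^2$. Convolve the result in each variable with the de la Vall\'ee Poussin kernel. This kernel has $L^1$-norm at most $3$. Its Fourier coefficients lie in $[0,1]$, equal $1$ for $|s|\le p$, and vanish for $|s|\ge2p$. The convolution leaves $P$ itself unchanged. We obtain a Laurent polynomial $Q$ with exponents in $(-2p,2p)^D$ such that
\[
\|Q\|_{L^\infty}\le3^D\eta^{-1/4},\qquad\|Q-P\|_{L^2}\le3\eta^{1/4}.
\]

\emph{Step 3: two circulants.} Put
\[
\zeta=(z_1\cdots z_D)^{2p},\qquad h=1-\eta^{3/4}\zeta Q,\qquad f_1=F(z^p),\qquad f_2=f_1h .
\]
For large $C_0$ we have $|h-1|\le3^D\eta^{1/2}\le1/10$ on the torus. Both $f_1$ and $f_2$ have exponents in $[0,5p]^D$. By Lemma~\ref{lm:model}, they are symbols of matrices in $\mathcal A_\kappa$. Moreover,
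\begin{equation}\label{eq:diff}
\frac{1}{\eta^{3/4}\zeta}\Bigl(\frac1{f_2}-\frac1{f_1}\Bigr)-P\beta(z^p)
=\frac Q{f_1}\Bigl(\frac1h-1\Bigr)+Q\Bigl(\frac1{f_1}-\beta(z^p)\Bigr)+(Q-P)\beta(z^p).
\end{equation}
Each term on the right has norm $\lesssim\eta^{1/4}\sqrt T$. For the first two this follows from Lemma~\ref{lm:model}. For the third, split $Q-P$ into $4^D$ parts $Q'$, each with exponents in a translate of $[p]^D$. The monomials in the product $Q'\beta(z^p)$ have distinct exponents modulo $N$, so $\|Q'\beta(z^p)\|=\|Q'\|_{L^2}\|\beta\|\lesssim\eta^{1/4}\sqrt T$.

On the left of~\eqref{eq:diff}, replace $1/f_1$ and $1/f_2$ by their approximations from Lemma~\ref{lm:column}. This adds an error $\lesssim\eta^{-3/4}\varepsilon\sqrt T\le\eta^{1/4}\sqrt T$. Division by $\zeta$ is a cyclic shift. So we obtain a vector $c$ with
\[
\rank\mat(c)\le2^{D+1}R_k,\qquad\|c-P\beta(z^p)\|\lesssim\eta^{1/4}\sqrt T .
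\]
Restrict and scale $\mat(c)$ as in Step~1, and call the result $\wU$. The scaling factors are at most $\eta^{-1/5}$. Hence $\|\wU-U\|_F\lesssim\eta^{1/20}\sqrt T$, and so $\|\wU-U\|_F\le\frac12\|U\|_F$ for large $C_0$. Lemma~\ref{lm:test}, applied to the pair $\wU,U$, gives $R_k\gtrsim\|U\|_F^4/\|UU^*\|_F^2$. The claim follows from~\eqref{eq:signs}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} and consequences}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound is Theorem~\ref{thm:upper}. Since $R_k\ge1$, the lower bound is immediate whenever $\varrho_k\lesssim1$.

Transposition exchanges $m-1$ and $n$, and preserves ranks and condition numbers. So we may assume that $m-1\ge d/2$; in particular, $m-1\ge1$. Put $C_1=100DC_0$ and $\varepsilon_0=e^{-20C_0}$. We may assume that $N\ge C_1$. Let $p$ be the largest odd integer not exceeding $\max\{1,d/C_1\}$, and let
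\[
T=\Bigl\lfloor\min\Bigl\{\frac N{50Dp},\ \frac{\kappa\ln(1/\varepsilon)}{40}\Bigr\}\Bigr\rfloor .
\]
Then $p\asymp d$, $p\le m-1$ and $N\ge C_1p$. Hence $T\ge C_0$, $pT\asymp\ell$ and $\Lambda\asymp\ell/M$. If $\Lambda<C_0$, then $\varrho_k\lesssim1$. Otherwise~\eqref{eq:param} holds and $\Lambda\asymp1+\ell/M$.

If $M\ge C_0p$, Proposition~\ref{prop:wide} gives $R_k\gtrsim\varrho_k$. If $M<C_0p$ and $p=1$, then $\varrho_k\le M^D\lesssim1$. If $M<C_0p$ and $p>1$, then $5p\le5d/C_1\le m-1$, and Proposition~\ref{prop:narrow} gives $R_k\gtrsim\min\{\Lambda,M\}^D\gtrsim\varrho_k$.
\end{proof}

\begin{corollary}\label{cor:max}
For $\kappa\ge2$ and $0<\varepsilon\le\varepsilon_0(D)$,
\[
\max_{A\in\mathcal A_\kappa}\ \min_{\wB}\ \max_kr_k(\wB)\asymp\min\bigl\{\ell^{D/2},\ (d\,\ell^{D-1})^{D/(2D-1)}\bigr\},
\]
where $\wB$ ranges over the $\varepsilon$-approximations of $A^{-1}$.
\end{corollary}
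\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the left side has the order of $\max_k\varrho_k$. As a function of real $M$, the decreasing quantity $(\ell/M)^D$ meets the nondecreasing quantity $\min\{M^D,dM^{D-1}\}$ at
\[
M_0=\max\bigl\{\ell^{1/2},(\ell^D/d)^{1/(2D-1)}\bigr\}\in[1,N].
\]
Their common value is the right side of the claim, and it is at least $1$. Some admissible $M=2^{L-k}$ is within a factor of $2$ of $M_0$.
\end{proof}

The matrices used above depend on $N$. For exact ranks, a single stencil serves for all grids.

\begin{corollary}\label{cor:generic}
Fix $D,m,n$. For Lebesgue almost every real, or complex, array $(a_s)_{s\in S}$, the matrix~\eqref{eq:A} is invertible for all admissible $N$, and for all such $N$ and all $k$
\[
r_k(A^{-1})\asymp\min\{K^D,M^D,dM^{D-1}\}.
\]
In particular, the maximal rank has order $(dN^{D-1})^{D/(2D-1)}$ for $N\ge d^2$.
\end{corollary}
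\begin{proof}
The upper bound is Corollary~\ref{cor:exact}. Fix $N$ and $k$, and apply Theorem~\ref{thm:lower} with $\kappa$ so large that $\ell=N$. It provides an invertible $A$ with $r_k(A^{-1})\gtrsim\min\{K^D,M^D,dM^{D-1}\}$. So a minor of that order in the $k$-th unfolding of the adjugate of $A$ is a nonzero polynomial in the $a_s$. So is $\det A$. The zero sets of these countably many polynomials have measure zero. The maximum over $k$ is computed as in Corollary~\ref{cor:max}.
\end{proof}

\section{Inversion of shifted stiffness matrices}\label{sec:ex}

Let $A_S$ be the one-level circulant with the symbol $2-z-z^{-1}$, and let $\mathfrak s\in\CC$.

\subsection{One dimension}

The roots of the symbol of $A_S+\mathfrak sI$ have the form $\zeta$, $\zeta^{-1}$, and the matrix is invertible exactly when $\zeta^N\ne1$. In that case $\zeta^M\ne\zeta^{-M}$, because $2M$ divides $N$. By Theorem~\ref{thm:formula}, the QTT ranks of the inverse are then exactly $(2,3,\dots,3)$. Proposition~\ref{prop:cores} gives explicit cores. This includes the invertible Helmholtz matrices with $-4<\mathfrak s<0$, for which both roots lie on the unit circle.

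\subsection{Two and three dimensions}

Let $A$ be the Kronecker sum of $D$ copies of $A_S$, plus $\mathfrak sI$. Here $d=2$. If $A$ is invertible, Theorem~\ref{thm:exact} gives
\[
r_k(A^{-1})\le\begin{cases}\min\{4^k,\ 8M-7\}\lesssim N^{2/3},&D=2,\\ \min\{8^k,\ 24(M-1)^2+3\}\lesssim N^{6/5},&D=3.\end{cases}
\]
These bounds are uniform in $\mathfrak s$, so they also apply to oscillatory Green's functions. For $\mathfrak s=0$ they hold for $A^+$, with the second term in each minimum increased by one. The lower bounds of Section~\ref{sec:lower} concern worst-case and generic stencils, and we do not claim them for these particular matrices.

\appendix

\section{Proofs of Section~\ref{sec:lower}}\label{app}

We use two classical estimates. Let $J$ be a set of consecutive integers, and let $\Phi$ be a real $C^2$ function on its convex hull. If $0<\lambda\le|\Phi'|\le2\pi-\lambda$, then
\begin{equation}\label{eq:first}
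\Bigl|\sum_{j\in J}e^{\ii\Phi(j)}\Bigr|\lesssim\lambda^{-1}+\lambda^{-2}\int|\Phi''| .
\end{equation}
To see this, put $\theta_j=\Phi(j+1)-\Phi(j)$, write every term but the last as $(e^{\ii\Phi(j+1)}-e^{\ii\Phi(j)})/(e^{\ii\theta_j}-1)$, and sum by parts. Here $|e^{\ii\theta_j}-1|\gtrsim\lambda$ and $\sum|\theta_{j+1}-\theta_j|\le\int|\Phi''|$.

If instead $|\Phi''|\asymp\lambda>0$, van der Corput's inequality~\cite[Theorem~2.2]{gk} states that
\begin{equation}\label{eq:second}
\Bigl|\sum_{j\in J}e^{\ii\Phi(j)}\Bigr|\lesssim|J|\lambda^{1/2}+\lambda^{-1/2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lm:wave}]
Write $\omega(e^{\ii\theta})=e^{\ii\psi(\theta)}$, where $\psi$ is odd and
\[
\psi'(\theta)=\frac{1-\alpha^2}{1-2\alpha\cos\theta+\alpha^2}.
\]
With $w=j/t$,
\[
\gamma_t(j)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{\ii t(\psi(\theta)-w\theta)}}{1-\alpha e^{\ii\theta}}\,d\theta .
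\]
We have $\psi''<0$ on $(0,\pi)$ and $\psi'(\pi)<1<\psi'(0)$. So for $w$ in a small closed interval $\mathcal I$ centered at $1$, the phase has exactly two critical points $\pm\theta(w)$ modulo $2\pi$. They are nondegenerate, and $\theta(w)\in(0,\pi)$ is smooth in $w$. Put $\varphi(w)=\psi(\theta(w))-w\theta(w)$. Then $\varphi'=-\theta(w)$ and $\varphi''=-1/\psi''(\theta(w))\ne0$.

The integrand is periodic, so a periodic partition of unity reduces the integral to integrals with compactly supported amplitudes. The stationary phase formula~\cite[Theorems~7.7.1 and~7.7.5]{horm} gives, uniformly for $w\in\mathcal I$,
\[
\sqrt t\,\gamma_t(j)=2\operatorname{Re}\bigl(\chi(w)e^{\ii t\varphi(w)}\bigr)+O(1/t),\qquad
\chi(w)=\frac{e^{-\ii\pi/4}}{(1-\alpha e^{\ii\theta(w)})\sqrt{2\pi|\psi''(\theta(w))|}} .
\]
This proves the upper bound.

Shrink $\mathcal I$ so that $|\chi(w)-\chi(1)|\le|\chi(1)|/8$ on it. For large $t$,
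\[
\Bigl|\sqrt t\,\gamma_t(j)e^{-\ii t\varphi(j/t)}-\chi(1)-\overline{\chi(1)}\,e^{-2\ii t\varphi(j/t)}\Bigr|\le\frac{|\chi(1)|}2 .
\]
The derivative of $j\mapsto-2t\varphi(j/t)$ is monotone and stays in a fixed compact subset of $(0,2\pi)$. By~\eqref{eq:first}, $\sum_{j\in J}e^{-2\ii t\varphi(j/t)}=O(1)$. So the sum in the lemma has modulus at least $|\chi(1)|\,t^{-1/2}(|J|/2-O(1))$. Taking $H_0$ large completes the proof, since $|J|\ge H_0$ also forces $t$ to be large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:sums}]
Write $\tau'=\tau+p\Delta$ and $x'=x+p\xi$, and put $t=t_\tau$, $t'=t_{\tau'}$. Then $t'=t+M\Delta$ and $j_{x'}=j_x+M\xi$. The inner product to be estimated is
\[
\Theta=\sum_{j\in J_x}e^{\ii\Phi(j)},\qquad\Phi(j)=t\varphi(w)-t'\varphi(w'),\qquad w=\frac jt,\quad w'=\frac{j+M\xi}{t'} .
\]
By~\eqref{eq:range}, $w,w'\in\mathcal I$ and $t,t'\asymp T$. Introduce
\[
E=x\Delta-\xi\tau\in\ZZ,\qquad\mu=\frac{M^2}{pT^2}=\frac p{\Lambda^2}.
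\]
For real $j$ in the convex hull of $J_x$, write $pj=M(x+s_1)$ and $pt=M(\tau+s_2)$ with $s_1,s_2\in[0,1)$. Since $|\xi|\le|E|/\Lambda+2|\Delta|$ and $\Lambda\ge4$,
\begin{equation}\label{eq:slope}
w-w'=\frac{M^2}{ptt'}\,(E+s_1\Delta-s_2\xi),\qquad|s_1\Delta-s_2\xi|\le3|\Delta|+\frac{|E|}4 .
\end{equation}
The first derivative is $\Phi'=\varphi'(w)-\varphi'(w')$. It satisfies $|\Phi'|\asymp|w-w'|$ and $|\Phi'|<\pi$. The second derivative is
\begin{equation}\label{eq:curv}
\Phi''=\varphi''(w)\frac{M\Delta}{tt'}+\frac{\varphi''(w)-\varphi''(w')}{t'} .
\end{equation}
Its first term has modulus $\asymp\mu|\Delta|/H$, and its second term has modulus $\lesssim|w-w'|/(\Lambda H)$.

Let $g_0=\gcd(\tau,\Delta)$, so that $E\in g_0\ZZ$. A value of $E$ determines $x$ modulo $\tau/g_0$, and $E$ and $x$ together determine $\xi$. The diameter of $X$ is less than $\tau$. Hence each value of $E$ arises from at most $g_0$ pairs $(x,x')$. We distinguish three cases.

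\emph{Case 1: $|E|>12|\Delta|$.} By~\eqref{eq:slope} and~\eqref{eq:curv}, $|\Phi'|\asymp\mu|E|$ and $|\Phi''|\lesssim\mu|E|/H$. So~\eqref{eq:first} gives $|\Theta|\lesssim\min\{H,(\mu|E|)^{-1}\}$. Up to a constant factor, the contribution of these pairs to $\Gamma(\tau,\tau')$ is at most
\[
g_0\sum_{s\ge1}\min\{H^2,(\mu g_0s)^{-2}\}\le g_0\int_0^\infty\min\{H^2,(\mu g_0s)^{-2}\}\,ds=\frac{2H}\mu .
\]

\emph{Case 2: $|E|\le12|\Delta|$ and $\Delta\ne0$.} Now $|w-w'|\lesssim\mu|\Delta|$, so the second term in~\eqref{eq:curv} is $O(1/\Lambda)$ times the first. For large $C_0$ we get $|\Phi''|\asymp\lambda\equiv\mu|\Delta|/H$. Since $|\Delta|\le\Lambda/p$, we have $H\lambda\le1$. So~\eqref{eq:second} gives $|\Theta|^2\lesssim H/(\mu|\Delta|)$. As $g_0\le|\Delta|$, there are at most $25|\Delta|$ such pairs. Their contribution is $\lesssim H/\mu$.

\emph{Case 3: $E=\Delta=0$.} Then $\tau=\tau'$ and $x=x'$. The contribution is $|X|H^2\lesssim\Lambda H^2$.

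Since $H/\mu=H\Lambda^2/p\asymp H^2\Lambda^2/M$, the three cases give the lemma.
\end{proof}

\end{document}
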